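# Order-Optimal Decentralized Learning of Tree-Structured Gaussian Graphical Models over Arbitrary Noisy Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to absolute constants, how many samples and channel uses a fusion center needs to recover a $d$-node Gaussian tree whose variables are held by separate sensors. The edge correlations have magnitudes in $[\alpha,\beta]$, and the observations carry Gaussian noise of variance $\sigma^2\ge0$. Put
$$\Gamma=\frac{\alpha^2(1-\beta)^2}{(1-\alpha+\sigma^2)(1-\beta+\sigma^2)}.$$
On $n$ unquantized noisy samples, the Chow-Liu algorithm fails with probability at most $5d^2e^{-n\Gamma/4300}$, and no estimator has an exponent of larger order. Neither positive correlations nor bounded data are assumed. When each sensor instead encodes its samples into $\ell$ uses of an arbitrary memoryless channel, failure probability $\delta$ is attainable if and only if, up to absolute constants,
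$$\min\{n\Gamma,\ \ell E_0(\Gamma)\}\gtrsim\log(d/\delta),$$
where $E_0$ is Gallager's function of the channel. In particular, one bit per sample attains the centralized sample complexity. The sign method of earlier work cannot do so with any decoder.

**Index Terms.** Gaussian trees, Chow-Liu algorithm, noisy channels, quantization, minimax sample complexity.

## I. Introduction

In a sensor network, each sensor typically records one coordinate of a random vector and reports to a fusion center (FC). With such vertically distributed data, no sensor can see any dependence by itself. Learning the dependence graph therefore consumes two resources, samples and channel uses. This paper finds the required order of both for tree-structured Gaussian graphical models (GGMs).

### A. Motivation and Literature Review

The standard tree estimator is the Chow-Liu algorithm [2], whose Gaussian error exponent is studied in [3]. For clean, centralized data, Wang *et al.* [4] show that $O(c^{-2}\log(d/\delta))$ samples suffice, and that order $c^{-2}\log d$ is necessary. Here $c$ bounds the partial correlations of the edges from below. For edge correlations in $[\alpha,\beta]$, the worst-case $c^2$ has the order of
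$$\Gamma_0=\frac{\alpha^2(1-\beta)}{1-\alpha},$$
which is $\Gamma$ at $\sigma=0$.

Under additive Gaussian noise, Nikolakakis *et al.* [5] obtain a sample bound polylogarithmic in $d/\delta$. Hussain [1, Theorem 1] states an error bound of the form $d^3(e^{-c_1n}+e^{-c_2n})$. It assumes positive correlations and approximately bounded data, uses a normal approximation, and has no converse. Discrete hidden trees are treated in [6], and identifiability under unequal noise in [7], [8].

Under a bit constraint, Tavassolipour *et al.* [9] let each sensor send the signs of its samples. Their error bound is
$$d^3\exp\!\big(-n(\arcsin\alpha-\arcsin\alpha\beta)^2/(2\pi^2)\big).$$
The resulting sample size exceeds the centralized one by a factor of order $1/(1-\beta)$. This method is carried over to the binary symmetric channel (BSC) in [1].

Tight communication bounds are known for estimating [10] and testing [11] a correlation between two parties over a noiseless link. Testing against independence over a noisy link is studied in [12]. We know of no earlier matching bounds for Gaussian tree recovery over all encoders, even for noiseless links.

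### B. Our Contributions

- **Without quantization.** Theorem 1 removes the assumptions and approximations of [1, Theorem 1] and lowers the prefactor from $d^3$ to $d^2$. Its exponent has the optimal order jointly in $\alpha,\beta,\sigma$.
- **With quantization.** Theorem 2 gives a non-interactive scheme that keeps this exponent, up to a constant factor, with at most one bit per sample. It removes the factor $1/(1-\beta)$ in [9] and attains the centralized rate of [4].
- **Converse bound.** Theorem 3 matches the scheme for every memoryless channel and all encoders. The resulting characterization, Theorem 4, is our main result. Proposition 1 shows that signs lose a factor of order at least $(1-\beta)^{-1/2}$.

Several ingredients are borrowed. Two correlations sharing a node are compared through their difference in [13]. Periodic one-bit quantizers appear in [14], and quantized sketches of a characteristic function in [15]. Multiscale periodic quantizers are used for mean estimation in [16], [17]. Our pruning rule is that of the relative neighbourhood graph [18]. Converses by reverse hypercontractivity appear in [11], [19].

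### C. Paper Organization and Notations

Section II sets up the problem. Sections III and IV give the upper bounds, and Section V the converse. Section VI evaluates the result for specific channels, and Section VII concludes. The longer proofs are in the appendices.

Logarithms are natural. We write $f\asymp g$ when $f/g$ lies between two positive absolute constants. For linear forms $F,H$ in the observations, $\langle F,H\rangle$ is their covariance and $\|F\|$ is the standard deviation. The centered sample versions, with divisor $n-1$, are $\langle F,H\rangle_n$ and $\|F\|_n$.

## II. Preliminaries and Problem Statement

### A. Gaussian Graphical Models

Fix $d\ge4$ and $0<\alpha\le\beta<1$. The vector $\mathbf X=(X_1,\dots,X_d)$ is centered Gaussian with unit variances, and is Markov on an unknown tree $T$. Every edge satisfies $\alpha\le|\rho_{ij}|\le\beta$, with arbitrary sign. The correlation $\rho_{ik}$ of any pair is the product of the edge correlations along its path.

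### B. Problem Statement

Sensor $i$ holds the $i$th coordinate of $n$ independent copies of $\mathbf Y$, where
$$Y_i=X_i+N_i,\qquad N_i\sim\mathcal N(\mu_i,\sigma^2).$$
The noises are independent of each other and of $\mathbf X$. The means $\mu_i$ are unknown, and $\sigma=0$ is allowed.

Each sensor maps its samples to $\ell$ inputs of its own independent copy of a memoryless channel. The channel has arbitrary alphabets and a jointly measurable transition density $W(z|x)$ with respect to a $\sigma$-finite measure $\nu$. There is no feedback. The FC computes $\hat T$ from the outputs.

A scheme may depend on $d,\alpha,\beta,\sigma,W$ and may use private or shared randomness. Let $P_e^*$ be the infimum, over schemes, of the worst-case value of $\Pr(\hat T\ne T)$.

We also allow an *ideal link*, where the FC sees the samples of $\mathbf Y$. This is the Gaussian-channel model of [1], in which $X_i$ is sent uncoded and $N_i$ is the channel noise.

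### C. Chow-Liu Algorithm

Let $\hat r_{ij}=\langle Y_i,Y_j\rangle_n/(\|Y_i\|_n\|Y_j\|_n)$. The algorithm returns a maximum weight spanning tree for the weights $-\frac12\log(1-\hat r_{ij}^2)$, or equivalently for $|\hat r_{ij}|$. Unlike [1], we center and normalize empirically, so no parameter needs to be known.

### D. Gallager's Function and Related Inequalities

For $s\ge0$ and an input law $P$, define
$$E_0(s,P)=-\log\int\Big(\int W(z|x)^{\frac1{1+s}}P(dx)\Big)^{1+s}\nu(dz),\qquad E_0(s)=\sup_PE_0(s,P).$$
For the ideal link put $E_0=\infty$.

The integrand is an $L^{1/(1+s)}(P)$ norm, which is nonincreasing and log-convex in $s$ by Hölder's inequality. So $E_0(\cdot,P)$ is nondecreasing and concave, and it vanishes at $0$. We use the standard facts [20]
$$E_0(2s)\le2E_0(s),\qquad E_0(s)\ge sE_0(1)\ \ (s\le1),\qquad E_0(s,P)\le sI(P,W),\tag{1}$$
where $I$ is mutual information. The first two follow from concavity, and the third from Jensen's inequality.

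We also use four published results.

**(F1) Singular values [21].** Let $m\ge k$ and $u\ge0$. With probability at least $1-2e^{-u^2/2}$, all singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt m$.

**(F2) Hoeffding's inequality [22].** An average of $m$ independent variables in $[-R,R]$ deviates from its mean by more than $\eta$ with probability at most $2e^{-m\eta^2/(2R^2)}$.

**(F3) Random coding [20].** For $s\in[0,1]$ and any $P$, there is a code of length $\ell$ with $M$ messages and maximal error probability at most $4M^se^{-\ell E_0(s,P)}$. This is Gallager's bound for $2M$ messages, followed by deletion of the worse half.

**(F4) Reverse hypercontractivity [23].** Let $G,G'$ be independent standard Gaussian vectors, let $0<r<1$, and put $\mathsf T_rf(y)=\mathbb Ef(ry+\sqrt{1-r^2}\,G')$. For integrable $f\ge0$ and $p=1-r^2$,
$$\exp\big(\mathbb E\log\mathsf T_rf(G)\big)\ge\big(\mathbb Ef(G)^p\big)^{1/p}.$$

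### E. Near and Far Pairs

Put
$$v=1+\sigma^2,\quad a=v-\alpha,\quad b=v-\beta,\quad g=\tfrac12\alpha(1-\alpha),\quad \Delta_{ij}=v-|\rho_{ij}|.$$
Then $\Gamma=\alpha^2(1-\beta)^2/(ab)$. We have $1-\beta\le b\le a$ and $(1-\alpha)v\le a$, and $u^2/(u+\sigma^2)$ increases in $u>0$. These give
$$\Gamma\le\frac ba\le1,\qquad \sqrt\Gamma\le\frac{2g}a\le\frac\alpha v.\tag{2}$$

**Definition 1 (Near pair).** A pair $\{i,k\}$ is *near* if $|\rho_{ik}|\ge\alpha-g$, and *far* otherwise.

**Lemma 1 (Gap in a near triple).** *Let $\{i,k\}$ be a near non-edge, and let $j$ be an interior node of its path. Multiply $Y_j$ by the sign of $\rho_{ij}$ and $Y_k$ by the sign of $\rho_{ik}$, which makes all three correlations positive. Put $D=Y_j-Y_k$ and $B=Y_i-\frac12(Y_j+Y_k)$. Then*
$$b\le\Delta_{jk}\le\tfrac32a,\qquad \|D\|^2=2\Delta_{jk},\qquad \|B\|^2\le3a,\qquad \langle B,D\rangle\ge\tfrac12\sqrt{\Gamma a/b}\;\Delta_{jk}.$$

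*Proof.* Since $\rho_{ik}=\rho_{ij}\rho_{jk}$, all three pairs are near. Their correlations are at least $\alpha/2$, and their $\Delta$ values lie in $[b,a+g]\subset[b,3a/2]$. Expanding gives $\|D\|^2=2\Delta_{jk}$ and $\|B\|^2=\Delta_{ij}+\Delta_{ik}-\Delta_{jk}/2\le3a$. Since $u/(u+\sigma^2)$ is nondecreasing,
$$\langle B,D\rangle=\rho_{ij}(1-\rho_{jk})\ge\frac\alpha2\cdot\frac{1-\beta}b\,\Delta_{jk}=\tfrac12\sqrt{\Gamma a/b}\;\Delta_{jk}.\qquad\blacksquare$$

## III. Structure Learning from Noisy Data without Quantization

In this section the link is ideal, and $\eta=\sqrt\Gamma/16$.

### A. Probability of a Crossover Event

A crossover occurs when the sample reverses the true order of two correlation magnitudes. The next condition excludes the crossovers that matter.

**Definition 2 (Good set).** A set $A$ of nodes is *good* if $\big|\|F\|_n^2-\|F\|^2\big|\le\eta\|F\|^2$ for every linear form $F$ in $(Y_i)_{i\in A}$.

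**Lemma 2 (Crossovers under Gaussian noise).**

1. *A set of at most three nodes fails to be good with probability at most $9e^{-(n-1)\Gamma/4300}$.*
2. *If an edge $e$ and a far pair $e'$ are both good, then $|\hat r_e|>|\hat r_{e'}|$.*
3. *If $i,j,k$ are as in Lemma 1 and $\{i,j,k\}$ is good, then $|\hat r_{ik}|<\min\{|\hat r_{ij}|,|\hat r_{jk}|\}$.*

*Proof.* See Appendix A. ∎

### B. Probability of Incorrect Recovery

**Theorem 1 (Chow-Liu algorithm under Gaussian noise).** *For every model in Section II and every $n\ge2$,*
$$\Pr(\hat T\ne T)\le5d^2e^{-n\Gamma/4300}.$$

*Proof.* Assign one set to each pair. For an edge or a far pair, take the pair itself. For a near non-edge, add one interior node of its path. By Lemma 2(1), all these sets are good except with probability $9\binom d2e^{-(n-1)\Gamma/4300}\le5d^2e^{-n\Gamma/4300}$.

On that event, each far pair is strictly lightest on the cycle it forms with its path. Each near non-edge is strictly lightest on its triangle. A strictly lightest pair of a cycle lies in no maximum weight spanning tree, so $\hat T=T$. ∎

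**Remark 1.** The exponents in [1, Theorem 1] contain a free parameter $t>0$, because the event bounded there is a crossover by a margin $2t$. For fixed $t$ they stay positive as $\beta\to1$ with $\alpha$ fixed. Theorem 3 shows that the true worst-case exponent tends to zero in this limit. Theorem 1 bounds the recovery error itself, without a margin.

## IV. Structure Learning over Noisy Channels with Quantization

When $X_j$ and $X_k$ are strongly correlated, the evidence about which of them is adjacent to $i$ lies in their small difference. Signs rarely register that difference. We use periodic functions of the data at several frequencies instead. Coarser scales need geometrically fewer samples, so all scales together cost only a constant factor more than the finest one.

### A. Quantizer and Estimator

Fix $\Lambda\ge1$. Let $J\ge0$ be the largest integer with $4^Jb\le3a/2$, and put $\omega=a^{-1/2}$. For $0\le t\le J$, put
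$$\lambda_t=\frac{2^{-t}}{\sqrt{2b}},\quad \mathcal F_t=\Big\{\omega,\ \lambda_t+\frac\omega2,\ \lambda_t-\frac\omega2\Big\},\quad \eta_t=\frac{2^t\sqrt\Gamma}{48},\quad n_t=\Big\lceil\frac{16(\Lambda+t)}{\eta_t^2}\Big\rceil.$$
These frequencies are positive because $\lambda_t\ge\omega/\sqrt3$.

Each sensor first replaces disjoint pairs of consecutive samples by their differences divided by $\sqrt2$. This removes the means and preserves the covariance, so we may take $\mathbf Y$ to be centered. The new samples are split into blocks of sizes $n_0,\dots,n_J$.

For real $x$, let $Q(x)=\xi+\mathrm i\xi'$, where $\xi,\xi'\in\{-1,1\}$ are drawn with means $\cos x$ and $\sin x$. Then $\mathbb EQ(x)=e^{\mathrm ix}$ and $|Q(x)|=\sqrt2$.

For each sample in block $t$ and each $f\in\mathcal F_t$, sensor $i$ records the two bits $Q_{i,f}=Q(fY_i)$, using fresh private randomness. Write $Q_{i,-f}=\overline{Q_{i,f}}$.

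Call $F=\sum_{i\in A}f_iY_i$ *$t$-admissible* if $|A|\in\{2,3\}$ and every $f_i\in\pm\mathcal F_t$. Let $\hat\varphi_t(F)$ be the average of $\operatorname{Re}\prod_{i\in A}Q_{i,f_i}$ over block $t$. The roundings at distinct sensors are independent given $\mathbf Y$, so
$$\mathbb E\hat\varphi_t(F)=\mathbb E\cos F=e^{-\|F\|^2/2}=:\varphi(F).$$

**Algorithm 1 (Screen and prune).**

1. Declare $\{i,k\}$ a *candidate* if some $\zeta_{ik}\in\{\pm1\}$ satisfies $\hat\varphi_0(\omega Y_i-\omega\zeta_{ik}Y_k)\ge e^{-1}-\eta_0$. Fix one such sign, and put $\zeta_{ki}=\zeta_{ik}$.
2. For a candidate $\{i,k\}$, a third node $j$ and $\zeta\in\{\pm1\}$, put
$$D=\zeta Y_j-\zeta_{ik}Y_k,\qquad B=Y_i-\tfrac12(\zeta Y_j+\zeta_{ik}Y_k).$$
Say that *$j$ beats $k$ at $i$* if, for some $t$ and $\zeta$,
$$\hat\varphi_t(\lambda_tD-\omega B)-\hat\varphi_t(\lambda_tD+\omega B)>2\eta_t.$$
3. Delete $\{i,k\}$ if some $j$ both beats $k$ at $i$ and beats $i$ at $k$. Return the remaining candidates.

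Both forms in Step 2 are $t$-admissible. The test rests on the identity
$$\varphi(\lambda_tD-\omega B)-\varphi(\lambda_tD+\omega B)=2e^{-(\lambda_t^2\|D\|^2+\omega^2\|B\|^2)/2}\sinh\big(\lambda_t\omega\langle B,D\rangle\big),\tag{3}$$
in which $\langle B,D\rangle=\zeta\rho_{ij}-\zeta_{ik}\rho_{ik}$. The sign of (3) is the same at every scale. The FC can therefore try all scales without knowing which one is informative.

### B. Probability of a Crossover Event

Let $K=4\cdot10^5$. Let $\mathcal E$ be the event that $|\hat\varphi_t(F)-\varphi(F)|\le\eta_t$ for all $t$ and all $t$-admissible $F$.

**Lemma 3 (Cost and accuracy).** *Each sensor uses at most $K\Lambda/\Gamma$ original samples and records at most $K\Lambda/\Gamma$ bits. Moreover, $\Pr(\mathcal E^c)\le114d^3e^{-\Lambda}$.*

**Lemma 4 (Crossovers for quantized data).** *On $\mathcal E$ the following hold.*

1. *Every edge is a candidate. Every candidate is near, and $\zeta_{ik}$ is the sign of $\rho_{ik}$.*
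2. *If $j$ beats $k$ at $i$, then $|\rho_{ij}|>|\rho_{ik}|$.*
3. *If $\{i,k\}$ is a candidate and $j$ is an interior node of its path, then $j$ beats $k$ at $i$.*

*Proof.* Both lemmas are proved in Appendix B. ∎

### C. Probability of Incorrect Recovery

Define
$$\Phi=\min\{n\Gamma,\ \ell E_0(\Gamma)\}.$$

**Theorem 2 (Incorrect recovery probability for any channel).** *There is a scheme without shared randomness, in which each sensor encodes at most $n$ bits, such that for every model*
$$\Pr(\hat T\ne T)\le115d^3e^{-\Phi/K}.$$

*Proof.* Take $\Lambda=\Phi/K$. If $\Lambda<1$ the bound is trivial. Otherwise, by Lemma 3, each sensor needs at most $K\Lambda/\Gamma\le n$ samples and has $M\le2^{K\Lambda/\Gamma}$ possible messages.

Choose $P$ with $\ell E_0(\Gamma,P)\ge0.9K\Lambda$, and apply (F3) with $s=\Gamma$. Each message is decoded wrongly with probability at most
$$4\cdot2^{K\Lambda}e^{-0.9K\Lambda}\le4e^{-\Lambda}.$$
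For the ideal link this step is unnecessary.

Suppose that all messages are decoded correctly and $\mathcal E$ holds. Let $\{i,k\}$ be an edge and $j$ a third node. According to the side of the edge on which $j$ lies, either $|\rho_{ij}|<|\rho_{ik}|$ or $|\rho_{kj}|<|\rho_{ik}|$. By Lemma 4(1) and 4(2), the edge is returned.

Every candidate non-edge is deleted, by Lemma 4(3) applied at both endpoints. So $\hat T=T$. The total failure probability is at most $(114d^3+4d)e^{-\Lambda}\le115d^3e^{-\Lambda}$. ∎

## V. Converse Bound

### A. A Single Undecided Edge

The Bhattacharyya coefficient of two laws with densities $p_+,p_-$ is $\mathrm{BC}=\int\sqrt{p_+p_-}$. It does not decrease when the data are processed. By Cauchy-Schwarz, every test between two equiprobable laws errs with probability at least
$$\tfrac12\int\min(p_+,p_-)\ge\tfrac14\mathrm{BC}^2.\tag{4}$$

**Lemma 5 (Sign of a correlation through a channel).** *Let $s>0$ and $r=\sqrt{s/(1+s)}$. Let $G,G'$ be independent standard Gaussian vectors in $\mathbb R^n$, and put*
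$$U=\theta rG+\sqrt{1-r^2}\,G',\qquad\theta\in\{\pm1\}.$$
*Let $Z$ be the output of $\ell$ channel uses whose input is any fixed measurable function of $U$. Then the two laws of $(G,Z)$ satisfy*
$$\mathrm{BC}\ge\max\big\{(1+s)^{-n/2},\ e^{-\ell E_0(s)}\big\}.$$

*Proof.* See Appendix C. ∎

### B. Probability of Incorrect Recovery

**Theorem 3 (Converse for all schemes).** *For every channel, and for the ideal link,*
$$P_e^*\ge1-\exp\Big(-\frac d{24}e^{-4\Phi}\Big).$$

*Proof.* Take all $\mu_i=0$, and let $m=\lfloor(d-1)/3\rfloor\ge d/6$. Choose a root $o$ and disjoint triples $(u_j,u_j',c_j)$ of other nodes, for $1\le j\le m$. Join every node other than $o$ and the $c_j$ to $o$ with correlation $\beta$. Join $c_j$ with correlation $\alpha$ to $u_j$ if $\theta_j=1$, and to $u_j'$ if $\theta_j=-1$. Draw $\boldsymbol\theta$ uniformly from $\{\pm1\}^m$. Recovering $T$ is equivalent to recovering $\boldsymbol\theta$.

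For one sample, put
$$S_j=Y_{u_j}+Y_{u_j'},\qquad D_j=Y_{u_j}-Y_{u_j'},\qquad G_j=D_j/\|D_j\|.$$
The variable $D_j$ is independent of $(X_o,S_j)$, and
$$\|D_j\|^2=2(1-\beta^2+\sigma^2),\qquad \langle Y_{c_j},D_j\rangle=\theta_j\alpha(1-\beta^2).$$
The covariances of $Y_{c_j}$ with $X_o$ and $S_j$ do not depend on $\theta_j$. Gaussian regression gives
$$Y_{c_j}=\kappa X_o+\kappa'S_j+\theta_jhG_j+wG_j',\qquad h^2=\frac{\alpha^2(1-\beta^2)^2}{2(1-\beta^2+\sigma^2)}.\tag{5}$$
Here $G_j'$ is standard Gaussian and independent of $(X_o,S_j,G_j)$, and $\kappa,\kappa',w$ do not depend on $\theta_j$.

The residual contains the innovation and the noise of $c_j$, so $w^2\ge1-\alpha^2+\sigma^2\ge a$. Also $h^2\le2\alpha^2(1-\beta)^2/b$. Hence
$$s:=h^2/w^2\le2\Gamma.$$

Let $\mathcal S$ consist of all randomness of the encoders, together with all $n$ samples of $X_o$, of the $S_j$, and of the observations outside the triples. Its law does not depend on $\boldsymbol\theta$. Give the FC $\mathcal S$, all samples of the $G_j$, and the channel output $Z_j$ of each $c_j$. This can only help, since the FC can now simulate every other channel output.

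Given $\mathcal S$, the triples $(\theta_j,G_j,Z_j)$ are independent. By (5), each is an instance of Lemma 5 with $U=(\theta_jhG_j+wG_j')/\sqrt{h^2+w^2}$. By (1), its Bhattacharyya coefficient is at least
$$\max\{e^{-n\Gamma},e^{-2\ell E_0(\Gamma)}\}\ge e^{-2\Phi}.$$
The posterior of $\boldsymbol\theta$ is a product. So by (4), the best conditional probability of finding all its coordinates is at most
$$\big(1-\tfrac14e^{-4\Phi}\big)^m\le\exp\Big(-\frac d{24}e^{-4\Phi}\Big).$$
Averaging over $\mathcal S$ completes the proof. ∎

**Theorem 4 (Optimal samples and channel uses).** *Let $d\ge4$, $0<\delta\le1/2$ and $d/\delta\ge100$. For all $0<\alpha\le\beta<1$, all $\sigma\ge0$ and every channel of Section II,*
$$\min\{n\Gamma,\ell E_0(\Gamma)\}\ge4K\log\frac d\delta\quad\Longrightarrow\quad P_e^*\le\delta\quad\Longrightarrow\quad\min\{n\Gamma,\ell E_0(\Gamma)\}\ge\frac1{26}\log\frac d\delta.$$

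*Proof.* The first implication follows from Theorem 2, since $115d^3/\delta\le(d/\delta)^4$. For the second, Theorem 3 gives $\frac d{24}e^{-4\Phi}\le-\log(1-\delta)\le2\delta$. Thus $\Phi\ge\frac14\log\frac d{48\delta}\ge\frac1{26}\log\frac d\delta$. ∎

**Remark 2.** A noiseless binary link has $E_0(s)=s\log2$. So order $\Gamma^{-1}\log(d/\delta)$ bits per sensor are necessary even with unlimited samples. The same order of samples is necessary even with unlimited bits. One scheme meets both limits at once.

### C. Limitation of the Sign Method

**Proposition 1 (Signs are suboptimal).** *Let $\sigma=0$, $\mu_i=0$ and $\delta\le1/4$. Any estimator that sees only the signs of the samples, and has worst-case error at most $\delta$, needs*
$$n\ge\frac{\log(d/(96\delta))}{8\,\Gamma_0\sqrt{1-\beta}}.$$

*Proof.* See Appendix D. ∎

## VI. Sample Complexity for Gaussian, Erasure and Binary Symmetric Channels

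As in [1], allow one channel use per sample, so that $\ell=n$. Let $n^*$ be the least $n$ with $P_e^*\le\delta$, and put $L=\log(d/\delta)$.

**Corollary 1 (Specific channels).** *Under the conditions of Theorem 4, $n^*\asymp L/\min\{\Gamma,E_0(\Gamma)\}$. The orders in Table I hold with absolute constants.*

**Table I. Optimal sample complexity.**

| Link | Order of $n^*$ |
|---|---|
| Ideal, or one noiseless bit per sample | $L/\Gamma$ |
| BSC with crossover probability $\epsilon<1/2$ | $\dfrac{L}{(1-2\epsilon)^2\Gamma}$ |
| $q$-ary erasure channel, erasure probability $\xi<1$ | $L\Big(\dfrac1\Gamma+\dfrac1{1-\xi}+\dfrac1{(1-\xi)\Gamma\log q}\Big)$ |
| Gaussian, noise variance $\sigma_c^2$, codeword energy at most $\ell$ | $(1+\sigma_c^2)L/\Gamma$ |

*Proof.* The general formula and the first row follow from Theorem 4.

For the BSC, uniform inputs give
$$E_0(1)\ge-\log\frac{1+2\sqrt{\epsilon(1-\epsilon)}}2\ge\frac{(1-2\epsilon)^2}4.$$
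The capacity is at most $(1-2\epsilon)^2$. By (1), $E_0(\Gamma)\asymp(1-2\epsilon)^2\Gamma$.

For the erasure channel, $e^{-E_0(s,P)}=\xi+(1-\xi)\sum_xP(x)^{1+s}$, which is smallest for uniform $P$. Therefore
$$\min\{1,E_0(\Gamma)\}\asymp(1-\xi)(1-q^{-\Gamma})\asymp(1-\xi)\min\{1,\Gamma\log q\}.$$

For the Gaussian link, inputs $\pm1$ with hard decisions give a BSC with $(1-2\epsilon)^2\asymp1/(1+\sigma_c^2)$. This proves the upper bound.

For the lower bound, the energy constraint limits the mutual information of $\ell$ uses to $\ell/(2\sigma_c^2)$. Apply the last inequality of (1) to the $\ell$-fold channel in formula (8) of Appendix C. This gives $\mathrm{BC}\ge e^{-s\ell/(2\sigma_c^2)}$. Hence Theorem 3 holds with $E_0(\Gamma)$ replaced by $\Gamma/(2\sigma_c^2)$. ∎

**Remark 3.** Suppose that the sensors see $\mathbf X$ exactly and the links have unit Gaussian noise. Uncoded transmission, as in [1], needs order $L/(\alpha^2(1-\beta)^2)$ samples with the best estimator. Coding at the same power needs only order $(1-\alpha)L/(\alpha^2(1-\beta))$, which is the rate for clean centralized data.

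**Remark 4.** Capacity does not determine $n^*$. As $q\to\infty$, the capacity of the erasure channel diverges, but the term $L/(1-\xi)$ remains.

## VII. Conclusion

Decentralized recovery of a Gaussian tree is governed by the single quantity $\min\{n\Gamma,\ell E_0(\Gamma)\}$. The Chow-Liu algorithm is order-optimal on unquantized noisy data. Multiscale quantization followed by ordinary channel coding is order-optimal over every memoryless channel.

Our constants are large and have not been optimized, so the comparisons concern orders of growth. The sharp constants and the effect of feedback from the FC are not determined here.

## Appendix A: Proof of Lemma 2

**Part 1.** Put $m=n-1$ and $x=0.49\eta$. After whitening, the sample covariance of $k\le3$ nodes has the law of $\mathbf G^{\mathsf T}\mathbf G/m$, where $\mathbf G$ is an $m\times k$ standard Gaussian matrix. Since $\eta\le1/16$, we have $(1+x)^2\le1+\eta$ and $(1-x)^2\ge1-\eta$.

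Let $u=x\sqrt m-\sqrt3$. If $u\ge0$, then (F1) and $u^2\ge x^2m/2-3$ bound the failure probability by
$$2e^{3/2}e^{-x^2m/4}\le9e^{-m\Gamma/4300}.$$
If $u<0$, the left side exceeds $1$ and the bound is trivial.

**Part 2.** Put $z(r)=\log\frac{1+|r|}{1-|r|}$. Let $\{i,j\}$ be good, and let $r=\rho_{ij}/v$ be the correlation of $Y_i$ and $Y_j$. Take $F=Y_i/\|Y_i\|_n$ and $H=\pm Y_j/\|Y_j\|_n$, with the sign of $\hat r_{ij}$.

Goodness holds for all coefficients at once, so data-dependent coefficients may be treated as constants. Since $2|\langle F,H\rangle|\le|r|(\|F\|^2+\|H\|^2)$,
$$e^{z(\hat r_{ij})}=\frac{\|F+H\|_n^2}{\|F-H\|_n^2}\le e^{z(\eta)}\frac{\|F+H\|^2}{\|F-H\|^2}\le e^{z(\eta)+z(r)}.$$
Exchanging the two inner products gives the reverse bound. We obtain a form of Wielandt's inequality:
$$|z(\hat r_{ij})-z(r)|\le z(\eta)\le\frac{2\eta}{1-\eta}\le\frac2{15}\sqrt\Gamma.$$
For an edge $e$ and a far pair $e'$, (2) gives
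$$z(\rho_e/v)-z(\rho_{e'}/v)\ge\log(1+g/a)\ge\log(1+\sqrt\Gamma/2)\ge0.4\sqrt\Gamma.$$
This exceeds $\frac4{15}\sqrt\Gamma$, so the order is preserved.

**Part 3.** Use the signs and notation of Lemma 1. Goodness is an operator norm bound after whitening, so
$$|\langle F,H\rangle_n-\langle F,H\rangle|\le\eta\|F\|\|H\|\tag{6}$$
for all linear forms in $Y_i,Y_j,Y_k$. By (2), $\langle Y_i,Y_k\rangle_n\ge\alpha/2-\eta v>0$. By symmetry in $i$ and $k$, it remains to show that $\hat r_{ij}>\hat r_{ik}$.

Let $M=(Y_j+Y_k)/2$. Then $\langle D,M\rangle=0$, and $\|D\|\le2\|M\|$ because $\rho_{jk}>0$. Put $\eta'=\eta/(1-\eta)$ and
$$\tau=\frac{\|Y_k\|_n-\|Y_j\|_n}{\|Y_k\|_n+\|Y_j\|_n}=\frac{-2\langle D,M\rangle_n}{(\|Y_j\|_n+\|Y_k\|_n)^2}.$$
The last denominator is at least $4\|M\|_n^2\ge4(1-\eta)\|M\|^2$. By (6),
$$2|\tau|\|M\|\le\eta'\|D\|,\qquad|\tau|\le\eta'.\tag{7}$$

The forms $(1+\tau)Y_j$ and $(1-\tau)Y_k$ have equal sample norms. So their difference $D+2\tau M$ is sample-orthogonal to their average $M+\tau D/2$. It follows that $\hat r_{ij}-\hat r_{ik}$ has the sign of
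$$\langle Y_i,\,D+2\tau M\rangle_n=\langle B-\tau D/2,\ D+2\tau M\rangle_n.$$
Both $\|B\|$ and $\|D\|$ are at most $\sqrt{3a}$. By (6), (7) and $\eta\le1/16$, the right side differs from $\langle B,D\rangle$ by at most
$$\big[(1+\eta)(1+\eta'/2)(1+\eta')-1\big]\sqrt{3a}\,\|D\|\le3\eta\sqrt{6a\Delta_{jk}}<\tfrac12\sqrt{\Gamma a\Delta_{jk}}.$$
Lemma 1 and $\Delta_{jk}\ge b$ give $\langle B,D\rangle\ge\frac12\sqrt{\Gamma a\Delta_{jk}}$. The sign is therefore positive. ∎

## Appendix B: Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** By (2), $4^t\Gamma\le4^Jb/a\le3/2$. The ceiling in $n_t$ can thus be absorbed, giving $n_t\le37000(\Lambda+t)4^{-t}/\Gamma$. Summing,
$$N:=\sum_tn_t\le\frac{37000}\Gamma\Big(\frac{4\Lambda}3+\frac49\Big)\le\frac{66000\Lambda}\Gamma.$$
A sensor uses $2N$ original samples and records $6N\le K\Lambda/\Gamma$ bits.

At each scale there are at most $6^3\binom d3+6^2\binom d2\le36d^3$ admissible forms. Each summand of $\hat\varphi_t$ has magnitude at most $2^{3/2}$. By (F2),
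$$\Pr(\mathcal E^c)\le\sum_{t=0}^J72d^3e^{-n_t\eta_t^2/16}\le72d^3\sum_{t\ge0}e^{-\Lambda-t}\le114d^3e^{-\Lambda}.\qquad\blacksquare$$

**Proof of Lemma 4.** *Part 1.* We have
$$\varphi(\omega Y_i-\omega\zeta Y_k)=e^{-(v-\zeta\rho_{ik})/a}.$$
For an edge with its true sign this is at least $e^{-1}$, so the edge is a candidate. If $\zeta\rho_{ik}<\alpha-g$, then by (2) it is less than
$$e^{-1-\sqrt\Gamma/2}\le e^{-1}-0.14\sqrt\Gamma<e^{-1}-2\eta_0,$$
so this sign fails Step 1. Every candidate therefore has $\zeta_{ik}\rho_{ik}\ge\alpha-g>0$.

*Part 2.* If the test in Step 2 passes, then (3) is positive. Hence $|\rho_{ij}|\ge\zeta\rho_{ij}>\zeta_{ik}\rho_{ik}=|\rho_{ik}|$.

*Part 3.* Let $\zeta$ be the sign of $\rho_{ij}$, so that $B$ and $D$ are the forms of Lemma 1. Choose $t$ with $4^tb\le\Delta_{jk}<4^{t+1}b$. Lemma 1 ensures $0\le t\le J$.

Put $x=\lambda_t^2\Delta_{jk}\in[1/2,2)$. By Lemma 1,
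$$\lambda_t^2\|D\|^2=2x,\qquad\omega^2\|B\|^2\le3,\qquad\lambda_t\omega\langle B,D\rangle\ge2^tx\sqrt{\Gamma/2}.$$
Now $\sinh y\ge y$ for $y\ge0$, and $xe^{-x}\ge2e^{-2}$ on $[1/2,2]$. So (3) is at least
$$2\sqrt2\,e^{-7/2}\,2^t\sqrt\Gamma>\frac{2^t\sqrt\Gamma}{12}=4\eta_t.$$
On $\mathcal E$ its estimate exceeds $2\eta_t$, and the test passes. ∎

## Appendix C: Proof of Lemma 5

Given $G$, the two laws of $U$ are $\mathcal N(\pm rG,(1-r^2)I)$. Their Bhattacharyya coefficient is $e^{-s|G|^2/2}$, whose expectation is $(1+s)^{-n/2}$. Data processing gives the first bound, which also covers the ideal link.

For the second bound, let $x(\cdot)$ be the encoder and put $f_z(u)=W^{\otimes\ell}(z|x(u))$. For almost every $z$, this function is integrable under the Gaussian measure. Given $G$, the density of $Z$ at $z$ is $\mathsf T_rf_z(\theta G)$.

Put $p=1-r^2=1/(1+s)$, and let $P$ be the law of $x(U)$. Jensen's inequality, the symmetry of $G$, and (F4) give
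$$\begin{aligned}\mathrm{BC}&=\int\mathbb E\sqrt{\mathsf T_rf_z(G)\,\mathsf T_rf_z(-G)}\ \nu^{\otimes\ell}(dz)\\&\ge\int\exp\big(\mathbb E\log\mathsf T_rf_z(G)\big)\,\nu^{\otimes\ell}(dz)\\&\ge\int\Big(\int W^{\otimes\ell}(z|x)^pP(dx)\Big)^{1/p}\nu^{\otimes\ell}(dz).\end{aligned}\tag{8}$$

The law $P$ need not be a product, so we follow Gallager's argument for parallel channels [20]. Fix $z_1,\dots,z_{\ell-1}$ and put
$$C=\int\prod_{k<\ell}W(z_k|x_k)^pP(dx),$$
which is finite almost everywhere. If $C>0$, let $P'$ be the law of $x_\ell$ under $C^{-1}\prod_{k<\ell}W(z_k|x_k)^pP(dx)$. The integral over $z_\ell$ in the last line of (8) equals
$$C^{1/p}e^{-E_0(s,P')}\ge C^{1/p}e^{-E_0(s)}.$$
The same lower bound is trivial if $C=0$. Since $C^{1/p}$ is the integrand for $\ell-1$ uses, induction gives $\mathrm{BC}\ge e^{-\ell E_0(s)}$. ∎

## Appendix D: Proof of Proposition 1

Use the trees and notation of Theorem 3, with $\sigma=0$. Let $\mathcal S'$ consist of all samples of the variables outside the triples, of the $S_j$, and of the $|D_j|$. Its law does not depend on $\boldsymbol\theta$. Give the estimator $\mathcal S'$ and all samples of the $X_{c_j}$, in addition to the signs.

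Condition on $\mathcal S'$. The triples are then independent, and so are the samples of a triple given $\theta_j$. Each sample falls into one of two cases.

- If $|S_j|>|D_j|$, both $X_{u_j}$ and $X_{u_j'}$ have the sign of $S_j$. The sign of $G_j$ is uniform and unobserved. By (5), the law of the observation does not depend on $\theta_j$.
- If $|S_j|<|D_j|$, the sign of $G_j$ is observed. By (5), the Bhattacharyya coefficient is $e^{-sG_j^2/2}\ge e^{-\Gamma_0G_j^2}$.

Triple $j$ therefore has coefficient at least $e^{-R_j}$, where $R_j$ is the sum of $\Gamma_0G_j^2\mathbf 1\{|S_j|<|D_j|\}$ over the $n$ samples.

The variable $S_j$ is independent of $D_j$ and has density at most $1/\sqrt{4\pi}$. Hence
$$\mathbb ER_j\le\frac{n\Gamma_0}{\sqrt\pi}\,\mathbb E\big[G_j^2|D_j|\big]=\frac4\pi n\Gamma_0\sqrt{1-\beta^2}\le2n\Gamma_0\sqrt{1-\beta}.$$
By Markov's inequality, the average of the $R_j$ is at most $4n\Gamma_0\sqrt{1-\beta}$ with probability at least $1/2$. On that event, (4) and Jensen's inequality bound the conditional success probability by
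$$\exp\Big(-\frac14\sum_je^{-2R_j}\Big)\le e^{-y},\qquad y=\frac d{24}e^{-8n\Gamma_0\sqrt{1-\beta}}.$$
Thus $\delta\ge\frac12(1-e^{-y})$. Since $\delta\le1/4$, this forces $y\le4\delta$, which is the claim. ∎
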